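\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\tr}[1]{{#1}^{\sf T}}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ex}{ex}

\title{Lipschitz Feedback for Convex Tubes\\ via Min-Max Differential Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how accurately a convex tube can be enforced by Lipschitz state feedback over a finite horizon. The systems have Lipschitz dynamics, a compact convex control set and bounded disturbances. Villanueva et al.\ gave a min-max differential inequality that is sufficient for the invariance of a convex tube of an input-affine system, under a possibly discontinuous feedback. We prove that a relaxed form of this inequality is necessary and sufficient for Lipschitz feedback to keep the state arbitrarily close to a continuous convex tube, whether or not the system is input-affine. With Lipschitz constant $K$ and measurement errors of size $\delta$, explicit time-varying laws keep the state within $O((1/K+\delta)^\gamma)$ of the tube. Here $\gamma=2/3$ for input-affine systems, $\gamma=1/2$ if the input matrix is also uncertain, and $\gamma=1/3$ in general. None of these exponents can be raised, and $2/3$ and $1/3$ remain optimal for $\delta=0$. For input-affine systems, the rate $\delta^{2/3}$ improves on the classical square-root estimate for extremal aiming, and it is optimal in the worst case among all causal controllers.
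\end{abstract}

\section{Introduction}
\label{sec::intro}

Tube-based model predictive control (MPC) optimizes a family of sets that a feedback law can keep the state in, whatever the disturbance~\cite{Langson2004}. Such a family is called a robust forward invariant tube (RFIT). For input-affine systems in continuous time, Villanueva, Quirynen, Diehl, Chachuat and Houska~\cite{Villanueva2017} showed that a convex tube is a RFIT if its support function satisfies a min-max differential inequality, building on the enclosure theorem in~\cite{Villanueva2015}. The feedback law then drops out of the optimization problem. It must still be implemented, however. For a tube with corners or without interior, the law in~\cite{Villanueva2017} is obtained by a limit argument. It can be discontinuous, the closed loop can fail to have solutions, and the state has to be measured exactly.

Later work has applied such inequalities to polytopic tubes~\cite{Feng2019a} and to state-constrained games~\cite{Feng2019b}, and has enlarged the available set parameterizations~\cite{Harapanahalli2025,Houska2024}. Other tube schemes obtain a regular feedback from structural hypotheses, such as incremental stabilizability~\cite{Koehler2019} or a sliding surface with a boundary layer~\cite{Lopez2019}. The conflict between nonsmooth invariant sets and regular inputs also motivates recent work on barrier functions~\cite{Hess2026}, where the treatment of the feedback at nondifferentiable points is left for future work.

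The most general results on invariance under feedback come from differential games. Krasovskii and Subbotin~\cite{Krasovskii1988} showed that extremal aiming keeps the state near any stable bridge, convex or not, and such sets are characterized by inequalities on their normals~\cite{Cardaliaguet1996}. Extremal aiming is discontinuous. Its classical analysis bounds the squared distance to the bridge linearly in the sampling period and the measurement error, which gives a square-root accuracy estimate; see~\cite{Maldonado2013} for a short account of the sampled case. Osipov and Kryazhimskii~\cite{Osipov1995} smooth the aiming rule by a Tikhonov term. For a convex tube of an input-affine system, the same analysis then gives an accuracy of order $(1/K+\delta)^{1/2}$, where $K$ is the Lipschitz constant of the law and $\delta$ bounds the measurement error. Without convexity, continuous strategies can be strictly weaker than discontinuous ones~\cite{Krasovskii1988}. In stabilization, continuity can be regained by letting the feedback depend on time~\cite{Coron1994}, and robustness to measurement errors is tied to smooth Lyapunov functions~\cite{Ledyaev1999}. In optimal control, smooth feedback laws have been analyzed through $L^p$ error bounds~\cite{Kunisch2023}. To our knowledge, the best worst-case accuracy for given $K$ and $\delta$ has not been determined.

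This paper strengthens the main theorem of~\cite{Villanueva2017} in three ways, for continuous convex tubes on a finite horizon:
\begin{enumerate}
\item[i)] A relaxed min-max differential inequality is necessary and sufficient for Lipschitz feedback to keep the state arbitrarily close to the tube. The dynamics must be Lipschitz and the control set convex, but no input-affine structure is needed.
\item[ii)] Explicit laws achieve the accuracy $O((1/K+\delta)^\gamma)$. The exponent is $2/3$ for the systems of~\cite{Villanueva2017}, $1/2$ if the input matrix depends on the disturbance, and $1/3$ in general.
\item[iii)] These exponents are optimal. For $2/3$ and for $1/3$, a single system attains the bound up to a constant for all small $1/K$ and $\delta$, including $\delta=0$. For $1/2$, we prove optimality with respect to $\delta$ only.
\end{enumerate}
The relaxed inequality is a support-function form of the classical stability condition for bridges, and the upper bound with exponent $1/2$ follows the classical argument. The main contributions are the exponents $2/3$ and $1/3$ and the lower bounds.

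Sect.~\ref{sec::problem} defines the accuracy to be estimated, and Sect.~\ref{sec::char} states the main theorem. The feedback laws are given in Sect.~\ref{sec::laws} and applied to MPC in Sect.~\ref{sec::mpc}. Sect.~\ref{sec::lower} contains the lower bounds, and Sect.~\ref{sec::conclusion} concludes. The longer proofs are in the appendices.

\paragraph*{Notation and preliminaries}
The Euclidean norm and the induced matrix norm are written $\|\cdot\|$, and $\B$ is the closed unit ball. The nonempty compact convex subsets of $\R^n$ form the space $\mathbb K^n_C$, equipped with the Hausdorff distance. A \emph{convex tube} is a continuous map $Y:[t_1,t_2]\to\mathbb K^n_C$. Its support function and its faces are
\[
V(t,c):=\max_{\xi\in Y(t)}\tr c\xi\,,\qquad
\Psi_t(c):=\{\xi\in Y(t)\mid \tr c\xi=V(t,c)\}\,.
\]
For $t\in(t_1,t_2)$, the Fr\'echet subdifferential $\partial V(t,c)$ consists of the pairs $(\tau,\xi)\in\R\times\R^n$ with
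\[
V(t',c')\ge V(t,c)+\tau(t'-t)+\tr\xi(c'-c)-o(|t'-t|+\|c'-c\|)\,.
\]
Any such pair has $\xi\in\Psi_t(c)$, and $\tau=\dot V(t,c)$ whenever this time derivative exists.

Let $\pi(t,x)$ be the projection of $x$ onto $Y(t)$, and set
\[
p(t,x):=x-\pi(t,x)\,,\qquad D(t,x):=\tfrac12\|p(t,x)\|^2\,.
\]
We use the following standard facts. The maps $\pi$ and $p$ are jointly continuous. The function $D$ is convex in $x$, with gradient $p$. Moreover,
\begin{gather}
\|p(t,x)-p(t,x')\|^2\le\tr{(p(t,x)-p(t,x'))}(x-x')\,,\label{eq::firm}\\
D(t,x)=\max_{c\in\R^n}\left\{\tr cx-V(t,c)-\tfrac12\|c\|^2\right\},\label{eq::dual}
\end{gather}
and the maximum is attained at $c=p(t,x)$. In particular, $p$ is $1$-Lipschitz in $x$.

A continuous function $\varphi$ is called \emph{upper Lipschitz} if $\varphi(t)-Ct$ is nonincreasing for some $C$. It is then differentiable almost everywhere (a.e.), and $\varphi(t)-\varphi(s)\le\int_s^t\dot\varphi$ for $s\le t$.

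\section{Problem Formulation}
\label{sec::problem}

We consider, on an interval $[t_1,t_2]$ of length $T$, the system
\begin{equation}
\label{eq::ODE}
\dot x(t)=g(x(t),u(t),w(t))\,,\qquad x(t)\in\R^n,\quad u(t)\in U,\quad w(t)\in W\,.
\end{equation}
All signals are measurable and all solutions are absolutely continuous.

\begin{assumption}
\label{ass::main}
The set $U\subseteq\R^{n_u}$ is nonempty, compact and convex, and $W\subseteq\R^{n_w}$ is nonempty and compact. The function $g$ is continuous. It is Lipschitz in $(x,u)$ on bounded sets, uniformly in $w$.
\end{assumption}

We distinguish three classes of systems, each with an exponent $\gamma$:
\[
\begin{array}{lll}
\text{(C1)} & g=f(x,w)+G(x)u,\ \text{ with $G$ locally Lipschitz}, &\quad\gamma=2/3\,;\\[2pt]
\text{(C2)} & g=f(x,w)+G(x,w)u, &\quad\gamma=1/2\,;\\[2pt]
\text{(C3)} & \text{any $g$ satisfying Assumption~\ref{ass::main}}, &\quad\gamma=1/3\,.
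\end{array}
\]
The systems of~\cite{Villanueva2017} belong to (C1). As in that paper, a set-valued function $Y$ is a RFIT if there is a measurable law $u=\mu(t,x)\in U$ such that every closed-loop solution with $x(s)\in Y(s)$ satisfies $x(t)\in Y(t)$ for $t\ge s$.

This notion does not require solutions to exist. For instance, $Y\equiv\{0\}$ is a RFIT for $\dot x=u+w$ with $U=W=[-1,1]$. Yet a solution that stays at the origin exists only if $w(t)=-\mu(t,0)$ a.e. To have well-posed closed loops, one must therefore allow some excursion from the tube.

\begin{definition}
A \emph{feedback law of gain} $K\in(0,\infty)$ is a Borel map $\mu:[t_1,t_2]\times\R^n\to U$ that is $K$-Lipschitz in its second argument. For $\delta\ge0$, its \emph{excess} $\ex(\mu,\delta)$ over a tube $Y$ is the supremum of $\dist(x(t),Y(t))$ over all $t_1\le s\le t\le t_2$ and all solutions on $[s,t]$ of
\begin{equation}
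\label{eq::loop}
\dot x=g\big(x,\mu(\cdot,x+v),w\big)\,,\qquad w(\cdot)\in W,\quad\|v(\cdot)\|\le\delta\,,
\end{equation}
with $x(s)\in Y(s)$. We set
\[
e(K,\delta):=\inf\{\ex(\mu,\delta)\mid\mu\text{ has gain }K\}\,,\qquad\varrho:=1/K+\delta\,.
\]
\end{definition}

The states reachable from $Y$ under~\eqref{eq::loop} form a RFIT that lies between $Y$ and $Y+\ex(\mu,\delta)\B$. Thus $e(K,\delta)$ measures how much $Y$ must be inflated in order to be implemented with gain $K$ and measurement accuracy $\delta$.

Only the dynamics near the tube matter. We fix a closed ball $\mathcal X$ containing all the sets $Y(t)+\B$, and compose the state argument of $g$ with the projection onto $\mathcal X$. This preserves the three classes and does not affect any excess smaller than one. We may therefore assume that, globally,
\[
\|g\|\le M\,,\qquad\|g(x,\nu,\omega)-g(x',\nu',\omega)\|\le L(\|x-x'\|+\|\nu-\nu'\|)\,,\qquad U\subseteq R\B\,,
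\]
with $L,M,R\ge1$. In class (C1) we enlarge $L$ and $M$ so that also $R\|G(x)\|\le M$ and $R\|G(x)-G(x')\|\le L\|x-x'\|$. Equation~\eqref{eq::loop} then has a unique solution up to time $t_2$ for every initial condition and all signals $v,w$.

\section{Characterization of Implementable Convex Tubes}
\label{sec::char}

The conditions in this section are expressed through the Hamiltonians
\[
H_\nu(\xi,c):=\max_{\omega\in W}\tr cg(\xi,\nu,\omega)\,,\qquad H(\xi,c):=\min_{\nu\in U}H_\nu(\xi,c)\,.
\]
They satisfy
\begin{equation}
\label{eq::Hlip}
|H_\nu(\xi,c)-H_\nu(\xi',c')|\le L\|c\|\,\|\xi-\xi'\|+M\|c-c'\|\,,
\end{equation}
and the same bound holds for $H$. We first recall the result to be improved; see Remark~\ref{rem::null} on the order of its quantifiers.

\begin{theorem}[{\cite[Theorem~2]{Villanueva2017}}]
\label{thm::old}
Consider a system of class (C1) in which $G$ is continuously differentiable, $W$ is convex and $U$ has nonempty interior. Let $Y:[t_1,t_2]\to\mathbb K^n_C$ be such that $V(\cdot,c)$ is Lipschitz for each $c$. Suppose that, for a.e.\ $t$ and all $c$,
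\begin{equation}
\label{eq::oldDI}
\dot V(t,c)\ge\min_{\nu\in U}\ \max_{\xi\in\Psi_t(c)}H_\nu(\xi,c)\,.
\end{equation}
Then $Y$ is a RFIT.
\end{theorem}

Inequality~\eqref{eq::oldDI} asks for one control that serves an entire face. The relaxed inequality lets the control vary along a face, and it does not require $V$ to be differentiable.

\begin{definition}
A convex tube satisfies the \emph{relaxed min-max differential inequality} if:
\begin{enumerate}
\item[(D1)] for some $\Lambda\ge0$, we have $Y(s)\subseteq Y(t)+\Lambda(t-s)\B$ whenever $s\le t$; and
\item[(D2)] for a.e.\ $t$, we have $\tau\ge H(\xi,c)$ for all $c\in\R^n$ and all $(\tau,\xi)\in\partial V(t,c)$.
\end{enumerate}
\end{definition}

Condition (D1) only prevents the tube from receding infinitely fast. Our main result is the following.

\begin{theorem}
\label{thm::main}
Let Assumption~\ref{ass::main} hold, let the system belong to one of the classes (C1)--(C3) with exponent $\gamma$, and let $Y$ be a convex tube. The following statements are equivalent:
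\begin{enumerate}
\item[(i)] $Y$ satisfies (D1) and (D2);
\item[(ii)] $e(K,0)\to0$ as $K\to\infty$;
\item[(iii)] there are $C,\varrho_0>0$ such that
\begin{equation}
\label{eq::rate}
e(K,\delta)\le C\,(1/K+\delta)^\gamma\qquad\text{whenever}\quad1/K+\delta\le\varrho_0\,.
\end{equation}
\end{enumerate}
If they hold, then $C$ and $\varrho_0$ can be chosen to depend only on $n,L,M,R,T$, and $Y$ is itself a RFIT.
\end{theorem}
\begin{proof}
See Appendix~\ref{app::main}.
\end{proof}

Theorem~\ref{thm::lower} below shows that $\gamma$ cannot be raised in any of the three classes. The next corollary shows that Theorem~\ref{thm::main} contains Theorem~\ref{thm::old}.

\begin{corollary}
\label{cor::old}
Under the hypotheses of Theorem~\ref{thm::old}, $Y$ is a convex tube satisfying (D1) and (D2). In particular, \eqref{eq::rate} holds with $\gamma=2/3$.
\end{corollary}
\begin{proof}
Pointwise convergence of support functions implies Hausdorff convergence~\cite[Sect.~1.8]{Schneider2014}, so $Y$ is continuous. The right-hand side of~\eqref{eq::oldDI} is at least $-M\|c\|$, and integration gives (D1) with $\Lambda=M$. It is also at least $H(\xi,c)$ for each $\xi\in\Psi_t(c)$, which gives (D2).
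\end{proof}

\begin{remark}
The relaxation is strict, even in class (C1). Take $\dot x_1=x_2(u+w)$ and $\dot x_2=0$, with $U=W=[-1,1]$ and $Y\equiv\{0\}\times[-1,1]$. Then $H\equiv0$, so (D1) and (D2) hold. For $c=\tr{(1,0)}$, inequality~\eqref{eq::oldDI} reads $0\ge1$.
\end{remark}

\begin{remark}
\label{rem::null}
The wording in~\cite{Villanueva2017} can also be read as allowing the exceptional times in~\eqref{eq::oldDI} to depend on $c$. Under that reading the theorem fails. Take $\dot x=\|x\|^2\tr{(-x_2,x_1)}$, and let $Y(t)$ be the segment with endpoints $\pm(\cos t,\sin t)$. The endpoints are solutions. For fixed $c\ne0$, the face $\Psi_t(c)$ is a single endpoint except at isolated times, so~\eqref{eq::oldDI} holds a.e. But the solution from $(1/2,0)$ turns with angular speed $1/4$ and leaves the tube.

The order of the quantifiers is harmless if $\Psi_t(c)=\{\xi\}$ is always a singleton for $c\neq0$, as for nondegenerate ellipsoids. In that case $\Psi_s(c)\to\{\xi\}$ as $s\to t$. Integrating~\eqref{eq::oldDI} over $[t-h,t]$ and letting $h\downarrow0$ gives (D2).
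\end{remark}

\begin{remark}
Convexity of the tube is essential. For $\dot x=u\in[-1,1]$, the sets $Y(t)=\{-t,t\}$ form a RFIT on $[0,1]$. Under a law of finite gain, $x(1)$ depends continuously on the initial point in the graph of $Y$, which is connected. It takes the values $\pm1$, hence also $0$. Thus $e(K,0)\ge1$ for every $K$.
\end{remark}

\section{Explicit Lipschitz Feedback Laws}
\label{sec::laws}

This section gives the laws behind~\eqref{eq::rate}. In class (C1), we predict the effect of the control over a short time $h$ and add a small quadratic penalty:
\begin{equation}
\label{eq::prox}
\nu_h(t,x):=\argmin_{\nu\in U}\ \Big\{\dist\big(x+hG(x)\nu,\,Y(t)\big)^2+h^3\|\nu\|^2\Big\}\,.
\end{equation}
This problem is strongly convex. It is a quadratic program if $Y(t)$ and $U$ are polytopes, and a second-order cone program if they are ellipsoids. Let $P_t$ be the projection onto $Y(t)+\sqrt h\,\B$.

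\begin{theorem}
\label{thm::prox}
Consider a system of class (C1) under Assumption~\ref{ass::main}, and a convex tube satisfying (D1) and (D2). Define $h$ by $h^3=(2+4L^2)\varrho^2$, and set
\[
\mu(t,x):=\nu_h(t,P_t(x))\,.
\]
There are $C,\varrho_0>0$, depending only on $L,M,R,T$, such that the following holds for $\varrho\le\varrho_0$. The law $\mu$ is jointly continuous and has gain $K$. Every solution of~\eqref{eq::loop} with $\dist(x(s),Y(s))\le\delta$ satisfies $\dist(x(t),Y(t))\le C\varrho^{2/3}$ for $t\in[s,t_2]$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app::prox}.
\end{proof}

\begin{remark}
Both ingredients of~\eqref{eq::prox} have precedents. The penalty is the regularization of~\cite{Osipov1995}, and the look-ahead resembles the implicit discretization of sliding modes~\cite{Acary2010}. With the penalty alone, the usual estimate needs a gain of order $h^{-2}$ for an accuracy of order $h$. The look-ahead allows us to use~\eqref{eq::firm}, which lowers the gain to order $h^{-3/2}$.
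\end{remark}

For the other two classes we start from extremal aiming~\cite{Krasovskii1988}. Let $\mu_0(t,x)$ be a Borel selection of the minimizers of $\nu\mapsto H_\nu(x,p(t,x))$ over $U$. We interpolate $\mu_0$ on a grid. Given $0<\lambda\le a$, let $\phi$ be the continuous function that equals $1$ for $|s|\le(a-\lambda)/2$, vanishes for $|s|\ge(a+\lambda)/2$, and is affine on the two remaining intervals. Its translates by $a\mathbb Z$ sum to one. For a speed $\Omega\ge0$, set
\begin{equation}
\label{eq::grid}
\mu(t,x):=\sum_{k\in\mathbb Z^n}\ \prod_{i=1}^n\phi\big(x_i-x^k_i(t)\big)\ \mu_0\big(t,x^k(t)\big)\,,\qquad x^k_i(t):=ak_i+\Omega t\,.
\end{equation}
In class (C3), an average of good controls can be a bad control. We therefore make the interpolation layers thin, and move the grid faster than the state can follow. This use of time dependence is in the spirit of~\cite{Coron1994}.

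\begin{theorem}
\label{thm::grid}
Let Assumption~\ref{ass::main} hold, and let the convex tube $Y$ satisfy (D1) and (D2). Set $\lambda:=2\sqrt n\,R\varrho$. Choose $(a,\Omega):=(\lambda,0)$ in class (C2), and $(a,\Omega):=(\varrho^{2/3},2M)$ in class (C3). There are $C,\varrho_0>0$, depending only on $n,L,M,R,T$, such that the following holds for $\varrho\le\varrho_0$. The law~\eqref{eq::grid} has gain $K$. Every solution of~\eqref{eq::loop} with $\dist(x(s),Y(s))\le\delta$ satisfies $\dist(x(t),Y(t))\le C\varrho^\gamma$ for $t\in[s,t_2]$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app::grid}.
\end{proof}

\section{Tube-Based MPC with Bounded Gain and Noisy Measurements}
\label{sec::mpc}

Let $F_x$ be a compact state constraint set, $\ell$ a stage cost on sets, and $\hat x_t$ a measurement of $x(t)$ with error at most $\delta$. One ball $\mathcal X$ serves all tubes in $F_x$, so $C$ and $\varrho_0$ can be fixed before the tube is optimized. For $\varrho\le\varrho_0$, consider the following problem over convex tubes on $[t,t+T]$:
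\begin{equation}
\label{eq::mpc}
\begin{aligned}
\inf_Y\quad&\int_t^{t+T}\ell(Y(s))\,\mathrm ds\\
\text{s.t.}\quad&\text{(D1), (D2)},\qquad Y(t)=\{\hat x_t\},\\
&Y(s)+C\varrho^\gamma\B\subseteq F_x\quad\text{for all }s\in[t,t+T]\,.
\end{aligned}
\end{equation}
By Theorems~\ref{thm::prox} and~\ref{thm::grid}, each feasible tube yields a law of gain $K$ whose closed loop is well posed and stays in $F_x$ throughout the horizon. As in~\cite{Villanueva2017}, the law is not a decision variable. Recursive feasibility is a separate question, which we do not treat.

If the cross-sections have interior points, a margin on the initial state can replace the tightening of the constraints.

\begin{corollary}
\label{cor::interior}
In the setting of Theorem~\ref{thm::main}, let $Y$ satisfy (D1) and (D2), and let every $Y(t)$ have nonempty interior. There are $C',\varrho_1>0$, which also depend on $Y$, such that for $\varrho\le\varrho_1$ some law of gain $K$ has the following property. Every solution of~\eqref{eq::loop} with $x(s)+C'\varrho^\gamma\B\subseteq Y(s)$ satisfies $x(t)\in Y(t)$ for all $t\in[s,t_2]$.
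\end{corollary}
\begin{proof}
See Appendix~\ref{app::interior}.
\end{proof}

\section{Worst-Case Examples}
\label{sec::lower}

All examples in this section are posed on $[0,1]$ and have $Y(0)=\{0\}$, as in~\eqref{eq::mpc}. The first is a bilinear single-input system with state $(z,b,y)\in\R^2\times\R^2\times\R$:
\begin{equation}
\label{eq::ex1}
\begin{gathered}
\dot z=b\,(u+w_0)\,,\qquad\dot b=w_1\,,\qquad\dot y=2\tr bw_1\,,\\
|u|\le1\,,\quad|w_0|\le1\,,\quad\|w_1\|\le1\,,\qquad Y(t)=\big\{\|z\|+\|b\|^2\le y\le t^2\big\}\,.
\end{gathered}
\end{equation}
Here the disturbance can cancel the control, and it can also turn the direction $b$ in which the control acts.

The other two examples have state $(z_1,z_2,b)\in\R^3$ and share the form
\begin{equation}
\label{eq::ex2}
\begin{gathered}
\dot z_1=w_1\,,\qquad\dot z_2=u_1w_1+w_2\,\psi(b,u_1,u_2)\,,\qquad\dot b=w_3\,,\\
U=[-1,1]^2,\quad W=[-1,1]\times[0,1]^2,\quad Y(t)=\big\{-t\le z_2\le-|z_1|,\ 0\le b\le t\big\}\,.
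\end{gathered}
\end{equation}
The choice $\psi\equiv0$ gives a system of class (C2). For class (C3) we take $\psi=\dist(\cdot,S)$, where
\[
S:=\bigcup_{k\ge1}\ \bigcup_{j\in\mathbb Z}\ [2^{-k},2^{1-k}]\times[j2^{-k},(j+1)2^{-k}]\times\{(-1)^j\}\,.
\]
To keep $\psi$ at zero, the sign of $u_2$ must alternate as $u_1$ varies, on a scale that the disturbance selects through $b$.

A \emph{causal controller} is a map from measurement signals $x+v$ on $[0,1]$ to $U$-valued signals, such that measurements that agree on $[0,t]$ produce controls that agree a.e.\ on $[0,t]$. It may be discontinuous and may have memory.

\begin{theorem}
\label{thm::lower}
The three examples satisfy Assumption~\ref{ass::main}, (D1) and (D2), and~\eqref{eq::ex1} satisfies all hypotheses of Theorem~\ref{thm::old}. Whenever $\varrho=1/K+\delta\le1/64$, we have:
\begin{enumerate}
\item[(a)] $e(K,\delta)\ge\varrho^{2/3}/25$ for~\eqref{eq::ex1};
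\item[(b)] $e(K,\delta)\ge\delta^{1/2}/25$ for~\eqref{eq::ex2} with $\psi\equiv0$;
\item[(c)] $e(K,\delta)\ge\varrho^{1/3}/150$ for~\eqref{eq::ex2} with $\psi=\dist(\cdot,S)$.
\end{enumerate}
Moreover, for every causal controller of~\eqref{eq::ex1} and every $0<\delta\le1/64$, some disturbance and some measurement error bounded by $\delta$ drive the state from the origin to a distance of at least $\delta^{2/3}/25$ from the tube.
\end{theorem}
\begin{proof}
See Appendix~\ref{app::lower}.
\end{proof}

\begin{remark}
Bound (c) is specific to Lipschitz laws. The estimate in Appendix~\ref{app::grid}, with $\eta=\delta$ and $\mathcal N=\emptyset$, gives the classical accuracy $O(\delta^{1/2})$ for the discontinuous law $\mu_0$, along those solutions that exist. In class (C3), finite gain therefore makes the worst-case sensitivity to noise strictly larger. In class (C1), the memoryless law of Theorem~\ref{thm::prox} with $K=1/\delta$ has the best worst-case order of all causal controllers.
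\end{remark}

\section{Conclusions}
\label{sec::conclusion}

For Lipschitz systems with a compact convex control set, the relaxed min-max differential inequality describes exactly the convex tubes that Lipschitz feedback can enforce to any accuracy on a finite horizon. The input-affine structure assumed in~\cite{Villanueva2017} is not needed for this. It does determine the cost. In the worst case, an accuracy $\epsilon$ requires a gain of order $\epsilon^{-3/2}$ in class (C1) and of order $\epsilon^{-3}$ in class (C3). One case remains open: for an uncertain input matrix and exact measurements, our results only place the optimal exponent of $1/K$ between $1/2$ and $2/3$.

\small
\normalsize

\appendix

\section{Proof of Theorem~\ref{thm::main}}
\label{app::main}

We first turn the inequality for the support function into one for the distance.

\begin{lemma}
\label{lem::dist}
Let the convex tube $Y$ satisfy (D1) and (D2), and let $y$ be a Lipschitz curve in $\R^n$. Then $t\mapsto D(t,y(t))$ is upper Lipschitz, with a constant that is uniform over bounded equi-Lipschitz families of curves. At every $t<t_2$ where $y$ is differentiable,
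\[
\limsup_{t'\downarrow t}\frac{D(t',y(t'))-D(t,y(t))}{t'-t}\le\tr p\,\dot y(t)-H(\pi,p)\,,
\]
where $\pi$ and $p$ are evaluated at $(t,y(t))$.
\end{lemma}
\begin{proof}
By (D1), $\dist(x,Y(t'))\le\dist(x,Y(t))+\Lambda(t'-t)$ for $t\le t'$. This implies the first claim.

Fix $x$, and let $t\in(t_1,t_2)$ be a time at which $D(\cdot,x)$ is differentiable and (D2) holds. By~\eqref{eq::dual}, the function
\[
(t',c)\mapsto\tr cx-\tfrac12\|c\|^2-D(t',x)
\]
lies below $V$ and touches it at $(t,p(t,x))$. Its gradient there, $(-\partial_tD(t,x),\pi(t,x))$, thus belongs to $\partial V(t,p(t,x))$. Hence $\partial_tD\le-H(\pi,p)$ for a.e.\ $t$. Since $D(\cdot,x)$ is upper Lipschitz, we obtain for all $x$ and all $t\le t'$ that
\[
D(t',x)-D(t,x)\le-\int_t^{t'}H\big(\pi(s,x),p(s,x)\big)\,\mathrm ds\,.
\]
The integrand is continuous. We apply this with $x=y(t)$, and add the convexity inequality
\[
D(t',y(t'))-D(t',y(t))\le\tr{p(t',y(t'))}\big(y(t')-y(t)\big)\,.
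\]
Dividing by $t'-t$ and letting $t'\downarrow t$ proves the second claim.
\end{proof}

The proof of the theorem has two steps. Step S1 derives the consequences of (i), and Step S2 shows that (ii) implies (i).

\paragraph*{S1}
Assume (i). Statement (iii) follows from Theorems~\ref{thm::prox} and~\ref{thm::grid}, whose proofs use nothing from this appendix except Lemma~\ref{lem::dist}. Clearly (iii) implies (ii). Along any solution with $u=\mu_0(t,x)$, Lemma~\ref{lem::dist} and~\eqref{eq::Hlip} give, a.e.,
\[
\tfrac{\mathrm d}{\mathrm dt}D(t,x(t))\le H(x,p)-H(\pi,p)\le2L\,D(t,x(t))\,.
\]
By Gronwall's inequality, $Y$ is a RFIT.

\paragraph*{S2}
Assume (ii). Fix $s<t$, $y\in Y(s)$ and $c\in\R^n$, and put $h:=t-s$. Let $\mu$ be a law of some gain $K$ with $\ex(\mu,0)\le\epsilon$. Any noise-free solution from $(s,y)$ moves by at most $Mh$ up to time $t$, so $\dist(y,Y(t))\le Mh+\epsilon$. As $\epsilon>0$ is arbitrary, (D1) holds with $\Lambda=M$.

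Next, split $[s,t]$ into $N$ equal intervals and build a solution from $(s,y)$ one interval at a time. If $x_j$ is the state at the start of an interval, choose on it a measurable $w$ with
\[
\tr cg\big(y,\mu(t',x_j),w(t')\big)=H_{\mu(t',x_j)}(y,c)\ge H(y,c)\,.
\]
Since $\|x(t')-y\|\le Mh$ and $\|x(t')-x_j\|\le Mh/N$, we have
\[
\tr c\dot x\ge H(y,c)-LM\|c\|\,h\,(1+K/N)\,.
\]
Also $V(t,c)\ge\tr cx(t)-\epsilon\|c\|$. Letting first $N\to\infty$ and then $\epsilon\to0$ gives
\begin{equation}
\label{eq::push}
V(t,c)\ge\tr cy+hH(y,c)-LM\|c\|h^2\qquad\text{for all }y\in Y(t-h)\,.
\end{equation}

Now let $t\in(t_1,t_2)$ and $(\tau,\xi)\in\partial V(t,c)$, so that $V(t,c)=\tr c\xi$. As $h\downarrow0$,
\begin{align*}
-\tau h-o(h)&\le\min_{\|c'-c\|\le L\|c\|h}\ \max_{y\in Y(t-h)}\tr{c'}(y-\xi)\\
&=\max_{y\in Y(t-h)}\Big\{\tr c(y-\xi)-L\|c\|h\,\|y-\xi\|\Big\}\\
&\le-hH(\xi,c)+LM\|c\|h^2\,.
\end{align*}
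The first line is the subgradient inequality. The second is the minimax theorem for a bilinear function on compact convex sets. The third follows from~\eqref{eq::push} and~\eqref{eq::Hlip}. Hence $\tau\ge H(\xi,c)$, and (D2) holds at every $t\in(t_1,t_2)$.\qed

\section{Proof of Theorem~\ref{thm::prox}}
\label{app::prox}

Step S1 bounds the sensitivity of $\nu_h$ to the state, and Step S2 uses the optimal value of~\eqref{eq::prox} as a Lyapunov function. We take $\varrho_0$ so small that $h\le1/4$, $hL\le1$ and $M\sqrt h\le1$. Then $\delta\le\varrho\le h^{3/2}\le\sqrt h/4$.

\paragraph*{S1}
Fix $t$ and $x\in Y(t)+\sqrt h\,\B$, and write
\[
G=G(x)\,,\qquad\nu=\nu_h(t,x)\,,\qquad y=x+hG\nu\,,\qquad q=p(t,y)\,.
\]
Then $\|q\|\le\sqrt h+hM\le2\sqrt h$. The optimality condition for~\eqref{eq::prox} is
\begin{equation}
\label{eq::VI}
\tr{(\tr Gq+h^2\nu)}(\tilde\nu-\nu)\ge0\qquad\text{for all }\tilde\nu\in U\,.
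\end{equation}
Since $\tr\nu(\tilde\nu-\nu)\le R^2/4$, it implies
\begin{equation}
\label{eq::subopt}
\tr qG(\nu-\tilde\nu)\le h^2R^2/4\qquad\text{for all }\tilde\nu\in U\,.
\end{equation}

Let $x'$ be a second point of $Y(t)+\sqrt h\,\B$, with associated $G',\nu',y',q'$. Write $\Delta x=x-x'$, and likewise for the other quantities. Define
\[
Q:=\tr{(\tr Gq-\tr{G'}q')}(\nu'-\nu)=-\tr{\Delta q}G'\Delta\nu-\tr q\Delta G\,\Delta\nu\,.
\]
Adding~\eqref{eq::VI} at $x$ with $\tilde\nu=\nu'$ and at $x'$ with $\tilde\nu=\nu$ gives $h^2\|\Delta\nu\|^2\le Q$.

For an upper bound, note that $hG'\Delta\nu=\Delta y-(\Delta x+h\,\Delta G\,\nu)$, and that the term in parentheses has norm at most $2\|\Delta x\|$. By~\eqref{eq::firm},
\[
-h\,\tr{\Delta q}G'\Delta\nu\le-\|\Delta q\|^2+2\|\Delta q\|\,\|\Delta x\|\le\|\Delta x\|^2\,.
\]
Furthermore,
\[
|\tr q\Delta G\,\Delta\nu|\le2L\sqrt h\,\|\Delta x\|\,\|\Delta\nu\|\le\frac{h^2}2\|\Delta\nu\|^2+\frac{2L^2}h\|\Delta x\|^2\le\frac Q2+\frac{2L^2}h\|\Delta x\|^2\,.
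\]
Thus $Q\le(2+4L^2)\|\Delta x\|^2/h$. By the choice of $h$,
\begin{equation}
\label{eq::Q}
h^2\|\Delta\nu\|^2\le Q\le h^2\|\Delta x\|^2/\varrho^2\,.
\end{equation}
As $P_t$ is nonexpansive, $\mu$ is Lipschitz in $x$ with constant $1/\varrho\le K$. It is jointly continuous, because $P_t(x)$ is jointly continuous and~\eqref{eq::prox} has a continuous objective and a unique minimizer in the compact set $U$.

Suppose now that $\|\Delta x\|\le\delta$. By~\eqref{eq::Q}, and by~\eqref{eq::subopt} at $x'$,
\[
\tr qG(\nu'-\nu)=Q+\tr{q'}G'(\nu'-\nu)\le h^2+h^2R^2/4\,.
\]
In class (C1) we have $H(x,q)=\max_\omega\tr qf(x,\omega)+\min_{\tilde\nu}\tr qG\tilde\nu$. Using~\eqref{eq::subopt} at $x$ and $R\ge1$, we obtain
\begin{equation}
\label{eq::noisy}
\tr qg(x,\nu',\omega)\le H(x,q)+2R^2h^2\qquad\text{for all }\omega\in W\,.
\end{equation}

\paragraph*{S2}
Consider a solution as in the theorem, on the longest interval $[s,t^*]$ on which $\dist(x(t),Y(t))\le\sqrt h/2$. There, both $x$ and $x'=x+v$ lie in $Y(t)+\sqrt h\,\B$, and the applied control is $\nu'$. Define
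\[
\varphi(t):=\min_{\tilde\nu\in U}\Big\{D\big(t,x(t)+hG(x(t))\tilde\nu\big)+\tfrac12h^3\|\tilde\nu\|^2\Big\}\ \ge\ \tfrac12\|q\|^2\,.
\]
By Lemma~\ref{lem::dist}, $\varphi$ is upper Lipschitz. For a.e.\ $t$, the functions $\varphi$, $x$ and $G(x(\cdot))$ are differentiable and~\eqref{eq::loop} holds. At such a time, we bound later values of $\varphi$ by keeping $\tilde\nu$ fixed at the current minimizer $\nu$. The velocity of the curve $x(\cdot)+hG(x(\cdot))\nu$ differs from $\dot x$ by at most $hLM$. Lemma~\ref{lem::dist} and~\eqref{eq::noisy} therefore give
\[
\dot\varphi\le H(x,q)-H(\pi(t,y),q)+hLM\|q\|+2R^2h^2\,.
\]
Since $\|x-\pi(t,y)\|\le\|q\|+hM$, it follows from~\eqref{eq::Hlip} that
\[
\dot\varphi\le L\|q\|^2+2hLM\|q\|+2R^2h^2\le4L\varphi+(LM^2+2R^2)h^2\,.
\]
Initially, $2\varphi(s)\le(\delta+hM)^2+h^3R^2\le((1+M)^2+R^2)h^2$. By Gronwall's inequality,
\[
\dist(x(t),Y(t))\le\sqrt{2\varphi(t)}+hM\le C_1h\qquad\text{on }[s,t^*]\,,
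\]
where $C_1$ depends only on $L,M,R,T$. For small $\varrho_0$ we have $C_1h<\sqrt h/2$, so $t^*=t_2$. Finally, $h=(2+4L^2)^{1/3}\varrho^{2/3}$.\qed

\section{Proof of Theorem~\ref{thm::grid}}
\label{app::grid}

Step S1 shows that the applied control is nearly optimal outside a small set of times, and Step S2 integrates the resulting inequality. Constants in $O(\cdot)$ depend only on $n,L,M,R,T$. In class (C3) we take $\varrho_0$ so small that $\lambda+2\delta\le a$.

\paragraph*{S1}
The weights in~\eqref{eq::grid} are nonnegative and sum to one, so $\mu$ takes values in $U$. Since $\sum_{j\in\mathbb Z}|\phi'(s-aj)|\le2/\lambda$ a.e., each partial derivative of $\mu(t,\cdot)$ has norm at most $2R/\lambda$. Hence $\mu(t,\cdot)$ is Lipschitz with constant $2\sqrt nR/\lambda=1/\varrho\le K$.

Consider a solution of~\eqref{eq::loop}. If the node $x^k$ has positive weight at $x+v$, then
\[
\|x^k-x\|\le\eta:=\sqrt n\,a+\delta\,,
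\]
and so $\|p(t,x^k)-p\|\le\eta$, where $p=p(t,x)$. Suppose that $\|p\|\le1$. Two applications of~\eqref{eq::Hlip} show that $\nu=\mu_0(t,x^k)$ satisfies
\begin{equation}
\label{eq::good}
H_\nu(x,p)\le H(x,p)+2(L+M)\eta\,.
\end{equation}

In class (C2), $H_\nu$ is convex in $\nu$, so the applied control also satisfies~\eqref{eq::good}. In this case we set $\mathcal N:=\emptyset$.

In class (C3), let $\mathcal N$ be the set of times at which some coordinate $x_i(t)-\Omega t$ is within $\lambda/2+\delta$ of $a(\mathbb Z+\frac12)$. Outside $\mathcal N$ a single node has weight one, so the applied control satisfies~\eqref{eq::good}. Each function $x_i(t)-\Omega t$ has derivative in $[-3M,-M]$. It meets at most $3MT/a+2$ of these layers, and spends a time of at most $(\lambda+2\delta)/M$ in each. The measure of $\mathcal N$ is thus
\[
|\mathcal N|\le n\,(3MT/a+2)\,(\lambda+2\delta)/M=O(\varrho^{1/3})\,.
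\]

\paragraph*{S2}
Let $[s,t^*]$ be the longest interval on which $\|p\|\le1$, and let $m$ be the maximum of $\|p\|$ on it. By Lemma~\ref{lem::dist}, \eqref{eq::Hlip} and~\eqref{eq::good}, we have a.e.\ on this interval
\[
\tfrac{\mathrm d}{\mathrm dt}D(t,x(t))\le
\begin{cases}
2LD(t,x(t))+2(L+M)\eta&\text{if }t\notin\mathcal N\,,\\
2Mm&\text{if }t\in\mathcal N\,.
\end{cases}
\]
Gronwall's inequality gives
\[
m^2\le \exp(2LT)\,\big(\delta^2+4(L+M)T\eta+4Mm|\mathcal N|\big)\,,
\]
so that $m=O(\delta+\sqrt\eta+|\mathcal N|)$. In class (C2) we have $\eta=O(\varrho)$, and in class (C3) we have $\eta=O(\varrho^{2/3})$. In both cases $m=O(\varrho^\gamma)$. For small $\varrho_0$ this gives $m<1$, and hence $t^*=t_2$.\qed

\section{Proof of Corollary~\ref{cor::interior}}
\label{app::interior}

By continuity of $Y$, compactness of $[t_1,t_2]$ and a partition of unity, there are $r>0$ and a smooth curve $z$ with $z(t)+r\B\subseteq Y(t)$. Let $d$ bound the diameters of the sets $Y(t)$, and let $C$ be the constant of Theorem~\ref{thm::prox} or~\ref{thm::grid}. Set
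\[
k:=\frac{M+\max\|\dot z\|+Ld}r\,,\qquad\epsilon(t):=\frac{C\varrho^\gamma}r\exp\big(k(t_2-t)\big)\,,\qquad\tilde Y:=(1-\epsilon)Y+\epsilon z\,.
\]
Choose $\varrho_1\le\varrho_0$ so small that $\epsilon\le1/2$. Then $\tilde Y(t)+C\varrho^\gamma\B\subseteq Y(t)$.

The support function of $\tilde Y$ is $\tilde V=(1-\epsilon)V+\epsilon\,\tr cz$, so $\tilde Y$ satisfies (D1). Since $\epsilon$ and $z$ are smooth and $V$ is continuous, each $(\tilde\tau,\tilde\xi)\in\partial\tilde V(t,c)$ has the form
\[
\tilde\xi=(1-\epsilon)\xi+\epsilon z\,,\qquad\tilde\tau=(1-\epsilon)\tau+\epsilon\,\tr c\dot z+k\epsilon\,(V-\tr cz)\,,
\]
with $(\tau,\xi)\in\partial V(t,c)$. We have $V-\tr cz\ge r\|c\|$ and $\|\tilde\xi-\xi\|\le\epsilon d$. Hence, for a.e.\ $t$,
\[
\tilde\tau\ge H(\xi,c)+\epsilon\|c\|\,(kr-M-\|\dot z\|)\ge H(\xi,c)+L\|c\|\epsilon d\ge H(\tilde\xi,c)\,.
\]
Thus $\tilde Y$ satisfies (D2). The ball $\mathcal X$ also serves for $\tilde Y$, so the law of Sect.~\ref{sec::laws} for $\tilde Y$ has excess at most $C\varrho^\gamma$. Solutions that start in $\tilde Y$ therefore stay in $Y$.

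Finally, if $x+\epsilon(s)d\,\B\subseteq Y(s)$, then $\tr cx\le V(s,c)-\epsilon(s)d\|c\|\le\tilde V(s,c)$ for all $c$, so $x\in\tilde Y(s)$. The claim follows with $C'=Cd\exp(kT)/r$.\qed

\section{Proof of Theorem~\ref{thm::lower}}
\label{app::lower}

Assumption~\ref{ass::main} clearly holds, since $\psi$ is $1$-Lipschitz. Step S1 checks the differential inequalities, and Step S2 treats~\eqref{eq::ex1}. Step S3 derives two growth estimates for~\eqref{eq::ex2}, from which Steps S4 and S5 obtain (b) and (c).

\paragraph*{S1}
For~\eqref{eq::ex1}, write $c=(c_z,c_b,c_y)$. Then $V(t,c)=\max_{0\le y\le t^2}\chi(y)$, where
\[
\chi(y):=c_yy+\max_{0\le\beta\le\sqrt y}\big\{\|c_z\|(y-\beta^2)+\|c_b\|\beta\big\}\,.
\]
For $y>0$, the derivative $\chi'(y)=c_y+\max\{\|c_z\|,\|c_b\|/(2\sqrt y)\}$ is continuous and nonincreasing. Hence $\dot V(t,c)=2t\max\{0,\chi'(t^2)\}$ exists for all $t\in(0,1)$ and all $c$, and it is bounded in $t$.

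If $c_z\ne0$, all points of $\Psi_t(c)$ have the same component $b$. Otherwise the midpoint of two of them would satisfy $\|z\|+\|b\|^2<y$, and could be improved by moving $z$. Thus, for every $c$, a single $\nu\in\{\pm1\}$ gives $\tr{c_z}b\,(\nu+\omega_0)\le0$ on the whole face, for all $|\omega_0|\le1$.

Let $(z,b,y)\in\Psi_t(c)$ and $\|\omega_1\|\le1$. Since $\|b\|\le t$, we have for small $s\ge0$ that
\[
\big(z,\ b+s\omega_1,\ y+2s\tr b\omega_1+s^2\|\omega_1\|^2\big)\in Y(t+s)\,.
\]
Hence $\dot V(t,c)\ge\tr{c_b}\omega_1+2c_y\tr b\omega_1$. This proves~\eqref{eq::oldDI}, and Corollary~\ref{cor::old} gives (D1) and (D2).

For~\eqref{eq::ex2}, the tube is increasing, so (D1) holds. Moreover,
\[
\dot V(t,c)=\max\{0,|c_1|-c_2\}+\max\{0,c_3\}\,.
\]
For either choice of $\psi$, and for all $b\in[0,1]$ and $u_1$, some $u_2\in\{\pm1\}$ makes $\psi$ vanish. Therefore, for $\xi\in Y(t)$,
\[
H(\xi,c)\le\min_{|u_1|\le1}|c_1+c_2u_1|+\max\{0,c_3\}\le\dot V(t,c)\,,
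\]
which gives (D2).

\paragraph*{S2}
Let $\mu$ be a law of gain $K$ for~\eqref{eq::ex1}. The disturbance will move $z$ in short steps, each orthogonal to the current $z$. Such moves are familiar from lower bounds in online optimization~\cite{Abernethy2008}. Set
\[
d:=\delta+\frac1{2K}\in[\varrho/2,\varrho]\,,\qquad N:=\big\lfloor(64d)^{-2/3}\big\rfloor\ge1\,,\qquad\theta:=\frac1{8\sqrt N}\,.
\]
We start at the origin, so that $y=\|b\|^2$ throughout, and use two maneuvers.

\emph{Turn.} With $v=0$ and $w_0=-u$, the component $z$ stays fixed, while $b$ follows any prescribed path at unit speed.

\emph{Push.} Let the current state $x_0$ have $\|b\|=\theta$, and let $J$ be the next time interval of length $4d/\theta$. There are a sign $\sigma\in\{\pm1\}$ and a set $J'\subseteq J$ of measure $2d/\theta$ on which $\sigma\mu(t,x_0)\ge0$. We set $w_1=0$ and prescribe $\dot z=\sigma b/2$ on $J'$ and $\dot z=0$ on $J\setminus J'$. Along this path $\|x-x_0\|\le d$. The error $v=-(\delta/d)(x-x_0)$ is thus admissible, and $\|x+v-x_0\|\le1/(2K)$. The resulting control satisfies $\sigma u\in[-1/2,1]$ on $J'$. The prescribed path is therefore realized by $w_0=\sigma/2-u$ on $J'$ and $w_0=-u$ elsewhere, and $|w_0|\le1$. The push moves $z$ by the distance $d$, parallel to $b$.

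We first bring $b$ to the circle of radius $\theta$, which takes time $\theta$. We then make $N$ pushes. Between consecutive pushes, we turn $b$ along the circle until it is orthogonal to $z$. After push $j$ we have $\|z\|^2=jd^2$, and the next turn has angle $\arcsin(j^{-1/2})\le\frac\pi2j^{-1/2}$. The total time is at most
\[
\theta+\frac\pi2\,\theta\,(2\sqrt N-1)+\frac{4Nd}\theta\le4\theta\sqrt N+32N^{3/2}d\le1\,.
\]
Since $N\ge\frac12(64d)^{-2/3}$, the final state has $\|z\|=d\sqrt N\ge d^{2/3}/(4\sqrt2)$. The function $\|z\|+\|b\|^2-y$ is nonpositive on the tube, and it is $\sqrt6$-Lipschitz on $\{\|b\|\le1\}$. The final distance to the tube is thus at least $d^{2/3}/14\ge\varrho^{2/3}/25$. This proves (a).

For a causal controller, take $d=\delta$. The measurement then equals $x_0$ during the whole push. Hence the control on $J$ is determined by the past, independently of $\sigma$ and $J'$. It takes the place of $\mu(t,x_0)$, and the rest of the argument is unchanged.

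\paragraph*{S3}
Let $\mu=(\mu_1,\mu_2)$ be a law of gain $K$ for~\eqref{eq::ex2}, and fix $b_0\in[0,1/2]$. The disturbance can steer the origin to $(0,0,b_0)$ by time $1/2$. From then on we keep $w_3=0$ and measure $b$ exactly, and we omit $b_0$ from the arguments of $\mu$.

For $t\in[1/2,1]$, let $Z(t)$ be the closure of the set of points $z$ reachable in this way. The disturbance $w=0$ freezes the state, so $Z(t)$ contains $0$ and is nondecreasing in $t$. As velocities are bounded, it is compact and Lipschitz in $t$. Set
\[
r:=\max_{z\in Z(1)}\,(z_2+|z_1|)\,.
\]
Since $z_2+|z_1|\le0$ on the tube, we have $\ex(\mu,\delta)\ge r/\sqrt2$.

For $|\alpha|\le1/2$ and $y\in\R$, define
\[
A(t,\alpha):=\max_{z\in Z(t)}(z_2-\alpha z_1)\,,\quad B(t,y):=\max_{z\in Z(t)}(z_2-2|z_1-y|)\,,\quad\zeta_t(y):=(y,B(t,y))\,.
\]
The functions $A$ and $B$ are Lipschitz, and nondecreasing in $t$. The curve $\zeta_t$ is Lipschitz with constant $\sqrt5\le3$. The maximizers $z$ in $A(t,\alpha)$ have three properties:
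\begin{itemize}
\item $|z_1|\le2r$, because $0\le z_2-\alpha z_1\le r-|z_1|/2$.
\item $z=\zeta_t(z_1)$, because $z_2'-2|z_1'-z_1|\le z_2'-\alpha(z_1'-z_1)\le z_2$ for all $z'\in Z(t)$.
\item If $z'$ is a maximizer for $\alpha'>\alpha$, then $z_1'\le z_1$. This follows by adding the two maximality inequalities.
\end{itemize}
Also $0\le A\le r$, and $-4r\le B\le r$ for $|y|\le2r$. Therefore
\begin{equation}
\label{eq::budget}
\int_{1/2}^1\int_{-1/2}^{1/2}\partial_tA\,\mathrm d\alpha\,\mathrm dt\le r\,,\qquad\int_{1/2}^1\int_{-2r}^{2r}\partial_tB\,\mathrm dy\,\mathrm dt\le20r^2\,.
\end{equation}

Almost every $t$ is a Lebesgue point of $\mu(\cdot,z)$ for all rational $z$, and then for all $z$ by the Lipschitz property. Fix such a time $t$, a point $z\in Z(t)$, and constant admissible $w$ and $v$. The solution from $(t,z)$ stays in $Z(\cdot)$, by continuous dependence on the initial state. Its right derivative at $t$ is $(w_1,\,u_1w_1+w_2\psi(b_0,u))$, with $u=\mu(t,z+v)$. Consequently, wherever the partial derivatives exist, we have for all $\|v\|\le\delta$ and every maximizer $z$ in $A(t,\alpha)$ that
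\begin{align}
\partial_tA(t,\alpha)&\ge|u_1-\alpha|+\psi(b_0,u)&&\text{with }u=\mu(t,z+v)\,,\label{eq::growA}\\
\partial_tB(t,y)&\ge\min\{1,\psi(b_0,u)\}&&\text{with }u=\mu(t,\zeta_t(y)+v)\,.\label{eq::growB}
\end{align}
For~\eqref{eq::growA}, take $w_1=\operatorname{sign}(u_1-\alpha)$ and $w_2=1$. For~\eqref{eq::growB}, let $z$ be a maximizer in $B(t,y)$. If $z_1\ne y$, then $w_1=\operatorname{sign}(y-z_1)$ and $w_2=0$ give a growth rate of at least $2-1=1$. If $z_1=y$, then $z=\zeta_t(y)$, and we take $w_1=0$ and $w_2=1$. By Fubini's theorem, for a.e.\ $t$ the derivatives exist for a.e.\ $\alpha$ and a.e.\ $y$. Only such times are considered below.

\paragraph*{S4}
Let $\psi\equiv0$ and $\delta>0$. Divide $[-2r,2r]$ into $m:=\lfloor6r/\delta\rfloor+1$ equal intervals with midpoints $y_i$. Every maximizer in $A(t,\alpha)$ is within $\delta$ of some $\zeta_t(y_i)$. By~\eqref{eq::growA},
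\[
\partial_tA(t,\alpha)\ge\min_i|\mu_1(t,\zeta_t(y_i))-\alpha|\,.
\]
The set of $\alpha$ where this minimum is at most $s$ has measure at most $2ms$. Its integral over $[-1/2,1/2]$ is thus at least $\int_0^{1/(2m)}(1-2ms)\,\mathrm ds=1/(4m)$. Now~\eqref{eq::budget} gives $8mr\ge1$, so that $48r^2/\delta+8r\ge1$. As $\delta\le1$, this forces $r\ge\sqrt\delta/16$, which proves (b).

\paragraph*{S5}
Let $\psi=\dist(\cdot,S)$. Let $\theta$ be the power of two with $\varrho^{1/3}/2<\theta\le\varrho^{1/3}\le1/4$, and take $b_0=3\theta/2$. The intervals $I_j=[j\theta,(j+1)\theta]$ contained in $[-1/2,1/2]$ can be grouped into $1/(2\theta)$ consecutive pairs.

Fix $t$. Call $j$ \emph{slow} if $\partial_tA(t,\alpha)$ exists and is less than $\theta/4$ for some $\alpha$ in the middle half of $I_j$. For each slow $j$, fix such an $\alpha$ and a corresponding maximizer $\zeta_t(y_j)$. Since $\psi$ is $1$-Lipschitz, \eqref{eq::growA} gives
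\[
\psi\big(b_0,\alpha,\mu_2(t,\zeta_t(y_j)+v)\big)<\theta/4\qquad\text{for all }\|v\|\le\delta\,.
\]
All pieces of $S$ other than $[\theta,2\theta]\times I_j\times\{(-1)^j\}$ are at distance at least $\theta/4$ from this point. Hence
\begin{equation}
\label{eq::sign}
(-1)^j\mu_2(t,\zeta_t(y_j)+v)>1/2\qquad\text{for all }\|v\|\le\delta\,.
\end{equation}

A pair with an index that is not slow contributes at least $\theta^2/8$ to $\int\partial_tA\,\mathrm d\alpha$.

Suppose instead that both indices $j,j+1$ of a pair are slow. Then $y_{j+1}<y_j$, and by~\eqref{eq::sign} the function $\mu_2(t,\zeta_t(\cdot))$ has a zero $y_*$ between these points. For $|y-y_*|\le\varrho/6$ we have
\[
\|\zeta_t(y)-\zeta_t(y_*)\|\le\varrho/2\le\delta+1/(2K)\,,
\]
so some admissible $v$ gives $|\mu_2(t,\zeta_t(y)+v)|\le1/2$. By~\eqref{eq::sign}, the interval $|y-y_*|\le\varrho/6$ contains neither $y_j$ nor $y_{j+1}$. It thus lies in $(y_{j+1},y_j)\subseteq[-2r,2r]$. Since $\psi\ge1-|u_2|$, inequality~\eqref{eq::growB} gives $\partial_tB\ge1/2$ a.e.\ on it. The pair contributes at least $\varrho/6$ to $\int\partial_tB\,\mathrm dy$. By the ordering of the maximizers, different pairs contribute on disjoint intervals.

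Counting the pairs, we obtain for a.e.\ $t$ that
\[
\frac1{2\theta}\le\frac8{\theta^2}\int_{-1/2}^{1/2}\partial_tA\,\mathrm d\alpha+\frac6\varrho\int_{-2r}^{2r}\partial_tB\,\mathrm dy\,.
\]
We integrate over $[1/2,1]$, multiply by $\theta$, and use~\eqref{eq::budget} together with $\varrho\ge\theta^3$. This gives
\[
\frac14\le8\,\frac r\theta+120\left(\frac r\theta\right)^2.
\]
Hence $r>\theta/50>\varrho^{1/3}/100$, and $\ex(\mu,\delta)\ge r/\sqrt2\ge\varrho^{1/3}/150$. This proves (c).\qed

\end{document}
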